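# Log-Determinant Sensor Scheduling for Linear Time-Invariant Systems: An Asymptotically Sharp Threshold at One Sensor per Noise Source

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kalman filter tracks a linear time-invariant system and may read at most $k$ sensors per time step. The schedule should maximize the reduction in the log-determinant of the error covariance at a terminal time $T$. We measure this reduction from any reference covariance that dominates both the initial covariance and the terminal covariance without measurements, and we assume that these two are nonsingular. Process noise destroys the submodularity of this objective. We show that its approximability is governed by the number $r$ of noise sources, which is the rank of the process noise covariance when the sensor noises are independent.

If $k=r$, with $k$ part of the input, then approximation within a factor $T^{1-\epsilon}$ is NP-hard, even for stationary systems. If $k\ge(1+\delta)r+k_0(\delta)$, then a randomized polynomial-time algorithm achieves in expectation a fraction of the optimum that depends only on $\delta$. A fraction arbitrarily close to $1/2$ is achieved when $k/(r+1)$ is large enough. These guarantees do not depend on the horizon, the state dimension, the strength of the process noise or the accuracy of the sensors.

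## 1 Introduction

Many monitored processes have a large state but are disturbed through few channels. A flexible structure may be excited by a handful of forces, and a pollutant field may be fed by a handful of sources. When such a process is observed by battery-powered sensors, only some of them can be read at each time step, and one must decide which.

We study this problem in the form posed by Jawaid and Smith [14]. There are $m$ scalar sensors, at most $k$ are read at each of $T$ steps, and the readings are fused by a Kalman filter. A schedule is judged by the log-determinant of the final error covariance.

It is shown in [14] that this objective is not submodular in general. That paper also proves a guarantee of about $0.47$ for a greedy algorithm when there is no process noise and the initial covariance and all sensor subsets satisfy Lyapunov inequalities. It then proposes a formulation over a partition matroid, where submodularity would give a guarantee of $1/2$, and reports counterexamples there as well. This leaves open how much process noise a constant-factor guarantee can tolerate.

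*Related work:* With independent sensor noises, the objective is submodular over a single time step [20]. The log-determinant objective for the entire trajectory admits a $1/2$-approximation [23], but it also rewards information about disturbances that have died out by time $T$. Spectral sparsification gives schedules with guarantees for Gramian-based metrics [21], which correspond to estimation without process noise. Mixed-integer methods compute optimal schedules, without a polynomial bound on the running time [7]. For a fixed sensor set, the steady-state mean squared error has no constant-factor approximation unless P = NP [24]. A recent survey is [6].

*Guarantees without submodularity:* The usual remedy is to bound the distance of the objective from submodularity [5]. For Kalman filtering this is done in [3,11], and the resulting bounds weaken as the sensors become more accurate. Under a matroid constraint, randomized algorithms convert such bounds into guarantees [4,22], although the standard greedy algorithm does not [10]. To our knowledge, no earlier constant-factor guarantee for the terminal objective allows both strong process noise and arbitrarily accurate sensors.

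*Contributions:* We show that the strength of the noise need not be restricted if the budget exceeds the number $r$ of noise sources by a small margin.

1. Both greedy algorithms of [14] can be arbitrarily bad when $r=1$, for every $k\ge3$ (Example 6).
2. When $k=r$, with $k$ part of the input, approximation within $T^{1-\epsilon}$ is NP-hard (Theorem 7).
3. When $k\ge(1+\delta)r+O(\delta^{-1}\log(2/\delta))$, a fraction $\Omega(\delta^6)$ of the optimum can be obtained in expectation. For large $k/(r+1)$ the fraction is $1/2-\epsilon$ (Theorem 9).

The third result uses the normalization and nonsingularity conditions stated in the abstract. It requires no stability, observability or condition on the sensors.

The algorithm spends part of the budget on a *backbone* of readings that tracks the disturbances. It spends the rest greedily on a surrogate objective, which the backbone makes approximately submodular. Building the backbone requires a one-sided selection theorem of Kadison–Singer type [18]. Polynomial-time algorithms for the Kadison–Singer problem were found recently [9,13,15], but applying them directly loses a constant factor in the budget. We adapt their method to obtain the leading constant one.

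## 2 Preliminaries

### 2.1 Determinants and Gaussian Information

For positive definite $P$ and $P'$, write $\ell(P,P')=\log\det P-\log\det P'$. For a set function $f$, write $f(X|S)=f(X\cup S)-f(S)$. We use three standard inequalities; see [12].

**Lemma 1** *Let $X'\succeq X\succ0$ and $M\succeq0$.*

*(a) $\ell(X'+M,X')\le\ell(X+M,X)$.*

*(b) If $M_1,\dots,M_p$ are the diagonal blocks of $M$, then $\log\det(I+M)\le\sum_l\log\det(I+M_l)$.*

*(c) If $a\ge1$, then $\log\det(I+M)\le a\log\det(I+M/a)$.*

We write $\mathcal I$ for twice the mutual information. For jointly Gaussian vectors with nonsingular conditional covariances,
$$\mathcal I(X;Y|Z)=\ell\big(\operatorname{Cov}(X|Z),\operatorname{Cov}(X|Y,Z)\big).$$

### 2.2 Selecting Vectors Under a Partition Constraint

The *leverage* of a vector $a$ with respect to $J\succ0$ is
$$a^\top J^{-1}a=\max_{x\ne0}\frac{(a^\top x)^2}{x^\top Jx}.$$
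If $J$ is the inverse covariance of a Gaussian vector $x$, the leverage is the variance of $a^\top x$. The following lemma is proved in the appendix.

**Lemma 2 (Selection)** *Fix rationals $\eta\in(0,1/10]$ and $\lambda>0$. Let a finite set $E$ be partitioned into classes $E_t$. Let $J_z=J_0+\sum_{e\in E}z_ea_ea_e^\top\succ0$, where the matrices are rational and the weights $z_e\in[0,1]$ are dyadic. Suppose that*

- *each class has total weight at most $\kappa$, where $\kappa\ge1/\lambda$;*
- *$a_e^\top J_z^{-1}a_e\le\lambda$ whenever $z_e<1$.*

*Then one can find in deterministic polynomial time a set $R\supseteq\{e:z_e=1\}$ such that*
$$J_0+\sum_{e\in R}a_ea_e^\top\succeq\eta J_z,\qquad |R\cap E_t|\le(1+6\eta)(1+\lambda)\kappa+C_{\eta,\lambda}\quad\text{for all }t,$$
*where $C_{\eta,\lambda}=O\big(\eta^{-1}\log((1+\lambda)/\eta)\big)$.*

## 3 The Sensor Scheduling Problem

For $t=1,\dots,T$ and $i=1,\dots,m$, the system and its sensors are
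$$x_t=Ax_{t-1}+Bw_t,\qquad u_{t,i}=c_i^\top x_t+d_i^\top w_t,\qquad y_{t,i}=u_{t,i}+v_{t,i}.\tag{1}$$
Here $x_t\in\mathbb R^n$, and the variables $x_0\sim N(0,\Sigma_0)$, $w_t\sim N(0,I_r)$ and $v_{t,i}\sim N(0,1)$ are independent. Unit variances are a normalization, since $B$, $c_i$ and $d_i$ can be arbitrarily large.

We call $r$ the *number of noise sources*. With independent sensor noises, $d_i=0$ and we can take $r=\operatorname{rank}W$, where $W=BB^\top$. The vectors $d_i$ allow correlated sensor noise, with each common factor counted as a source.

Throughout, $\Sigma_0\succ0$ and $[A\ \ B]$ has rank $n$. Without the rank condition, every schedule has a singular terminal covariance.

A *schedule* is a set $S$ of pairs $(t,i)$. It is *feasible* if its part $S_t$ at each time $t$ has at most $k$ elements. Let $y_S$ denote its readings, and let $\Omega_S(P)=\operatorname{Cov}(x_T|y_S)$ when the initial covariance is $P\succ0$. This matrix is positive definite, nondecreasing in $P$, and nonincreasing in $S$.

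Fix a reference matrix $\bar\Sigma$ such that
$$\bar\Sigma\succeq\Sigma_0,\qquad\bar\Sigma\succeq\Omega_\emptyset(\Sigma_0).\tag{2}$$
The objective is
$$F(S)=\log\det\bar\Sigma-\log\det\Omega_S(\Sigma_0),\tag{3}$$
and OPT is its maximum over feasible schedules. The function $F$ is nonnegative and nondecreasing, and $F(X|S)=\mathcal I(x_T;y_X|y_S)$. All data are rational, and running times are measured in their encoding length and $T$.

**Remark 3 (The reference covariance)** The optimal schedules do not depend on $\bar\Sigma$, but approximation ratios do. If $A\Sigma_0A^\top+W\preceq\Sigma_0$, we can take $\bar\Sigma=\Sigma_0$, and (3) is exactly the objective of [14, Eq. (6)]. If $\Sigma_0\preceq\Omega_\emptyset(\Sigma_0)$, as for a random walk, we can take $\bar\Sigma=\Omega_\emptyset(\Sigma_0)$, and then $F(S)=\mathcal I(x_T;y_S)$. The two choices agree for a *stationary* system, meaning one with $A\Sigma_0A^\top+W=\Sigma_0$.

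We will compare initial covariances by means of fictitious measurements.

**Definition 4 (Side Observation)** *Suppose $x_0$ has covariance $P$, and let $0\prec P'\preceq P$. The side observation from $P$ to $P'$ is $\zeta=(P'^{-1}-P^{-1})^{1/2}x_0+v$, where $v$ is an independent standard Gaussian vector.*

Conditioning on $\zeta$ replaces $P$ by $P'$. Given $x_0$, the vector $\zeta$ is independent of all variables in (1). Hence, for any collections $X$ and $Y$ of those variables,
$$\mathcal I(\zeta;X|Y)\le\mathcal I(\zeta;x_0|Y).\tag{4}$$

**Lemma 5** *For every schedule $S$, the side observation from $P$ to $P'$ satisfies*
$$0\le\mathcal I(\zeta;x_0|x_T,y_S)\le\ell(P,P')-\ell\big(\Omega_S(P),\Omega_S(P')\big).$$

**PROOF.** By conditional independence and the chain rule,
$$\ell(P,P')=\mathcal I(\zeta;x_0,x_T,y_S)=\mathcal I(\zeta;y_S)+\mathcal I(\zeta;x_T|y_S)+\mathcal I(\zeta;x_0|x_T,y_S).$$
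All three terms are nonnegative, and the second equals $\ell(\Omega_S(P),\Omega_S(P'))$. □

## 4 Limits on Approximation

Both constructions in this section use the same dynamics. The state consists of a copy of $w_t$ and a register of $T$ blocks, which are shifted cyclically at each step. We take $\Sigma_0=\bar\Sigma=I$ and $d_i=0$, so the system is stationary and $\operatorname{rank}W=r$. The sensors see only the copy of $w_t$ and the block $b_t$ currently at the front of the register.

The pairs $(w_t,b_t)$, $t=1,\dots,T$, are independent, and $x_T$ consists of $w_T$ and all the blocks. Therefore
$$F(S)=\sum_{t<T}\mathcal I(b_t;y_{S_t})+\mathcal I(b_T,w_T;y_{S_T}).\tag{5}$$

### 4.1 A Counterexample for the Greedy Algorithms

The *sequential* greedy algorithm of [14] fills the time steps in order. It adds one sensor at a time, choosing the largest reduction in the current log-determinant. The *matroid* greedy algorithm repeatedly adds the feasible pair with the largest gain in $F$.

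**Example 6 (One Noise Source)** Let $r=1$, $k\ge3$, $N\ge1$ and $b_t\in\mathbb R^{2k}$. For each $i=1,\dots,k$ there are three sensors, with signals
$$\text{type 1: }\ 2Nw_t,\qquad\text{type 2: }\ Nw_t+\frac{b_{t,i}}k,\qquad\text{type 3: }\ \frac{b_{t,k+i}}{kN}.$$
For every feasible schedule, the last term of (5) is at most $k\log(1+4N^2)$.

After fewer than $k$ readings of type 1, the variance of $w_t$ is at least $1/(4N^2k)$. Since $3/(4k)>1/k^2$, type 1 still has the largest signal variance. The sequential algorithm thus reads only type 1, and earns nothing from the times $t<T$.

At a time $t<T$ where only type 3 has been chosen, the gains in $F$ of the three types are
$$0,\qquad\log\Big(1+\frac1{k^2(1+N^2)}\Big),\qquad\log\Big(1+\frac1{k^2N^2}\Big).$$
The matroid algorithm thus reads only type 3 at these times, and earns at most $1/(kN^2)$ from each.

Now read one sensor of type 1 and $k-1$ sensors of type 2. Given the first reading, the noise in the others has covariance equal to the identity plus a matrix of rank one. This earns at least $(k-2)\log(1+k^{-2})$ per step. Letting $T\to\infty$ and then $N\to\infty$ sends both approximation ratios to zero.

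### 4.2 Hardness at One Sensor per Noise Source

**Theorem 7** *Fix $\epsilon\in(0,1)$. Consider stationary systems with independent sensor noises, $\bar\Sigma=\Sigma_0=I$, and $k=\operatorname{rank}W$, where $k$ is part of the input. No polynomial-time algorithm guarantees $F(S)\ge T^{\epsilon-1}\mathrm{OPT}$ unless P = NP. No randomized one does so in expectation unless RP = NP.*

**PROOF.** We use the classical encoding of subset sum as linear dependence [8,16]. It is NP-complete to decide whether some subset of distinct positive integers $s_1,\dots,s_m$ has sum $s$. Singletons can be checked directly, so it suffices to decide the question for each subset size $k\ge2$.

Set $\alpha_i=ks_i-s$ and
$$h_i=(1,\alpha_i,\dots,\alpha_i^{k-2},\alpha_i^k)^\top\in\mathbb Z^k.$$
Let $H_X$ have rows $h_i^\top$, $i\in X$. For $|X|=k$, its determinant is the Vandermonde determinant of $(\alpha_i)_{i\in X}$ multiplied by $\sum_{i\in X}\alpha_i$. So $H_X$ is singular exactly when $X$ solves the subset sum instance.

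Let $\Delta=\sum_i\|h_i\|^2$, which bounds every $\|H_X\|$, and let $N=kT\Delta^k$. Take $r=k$ and $b_t\in\mathbb R^m$, and give sensor $i$ the signal $Nh_i^\top w_t+b_{t,i}$. In (5), reading the set $X$ at a time $t<T$ earns
$$\log\det\big(I+(I+N^2H_XH_X^\top)^{-1}\big).$$

If a solution $X$ exists, it earns at least $\log2$. Hence $\mathrm{OPT}\ge(T-1)\log2$.

Otherwise, every $H_X$ with $|X|=k$ has $|\det H_X|\ge1$, so its least singular value is at least $\Delta^{1-k}$. Each time $t<T$ then earns at most $1/T$, and
$$\mathrm{OPT}\le1+k\log(2+N^2\Delta^2)=O(k\log T+k^2\log\Delta).$$

For $T$ a sufficiently large polynomial in the input length, the last bound is smaller than $\frac12T^{\epsilon-1}(T-1)\log2$. The assumed algorithm therefore separates the two cases. A randomized algorithm attains half of its guarantee with probability at least $T^{\epsilon-1}/2$, so $O(T)$ repetitions suffice. □

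**Remark 8 (Time invariance is needed)** If sensor gains may vary with time, the same gap arises with $r=1$. Replace the copy of $w_t$ by a shift register of length $k$ fed by scalar noise. Use $kT$ blocks and horizon $kT$, and set all gains to zero unless $k$ divides $t$. The objective is again (5). Thus the result below fails for time-varying systems unless RP = NP.

## 5 Scheduling with More Sensors than Noise Sources

**Theorem 9** *Consider the system (1), with $\Sigma_0\succ0$ and $[A\ \ B]$ of rank $n$, and the objective (3), with $\bar\Sigma$ satisfying (2).*

*(a) For every $\delta\in(0,1]$ there are $k_0=O(\delta^{-1}\log(2/\delta))$ and $c=\Omega(\delta^6)$ such that, whenever $k\ge(1+\delta)r+k_0$, a randomized algorithm finds a feasible schedule with $\mathbb EF(S)\ge c\,\mathrm{OPT}$.*

*(b) For every $\epsilon>0$ there is a constant $K$ such that, whenever $k\ge K(r+1)$, a randomized algorithm finds a feasible schedule with $\mathbb EF(S)\ge(\frac12-\epsilon)\mathrm{OPT}$.*

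*The implied constants are absolute. For fixed $\delta$ or $\epsilon$, the expected running time is polynomial.*

Fix rational parameters $\eta\in(0,1/10]$, $\lambda>0$ and $\xi>0$, to be chosen at the end, and let
$$\kappa=\frac{(1+\eta)(r+1)}{\lambda},\qquad\rho=\frac{2\lambda}{\eta}.$$

### 5.1 A Fractional Design

We first find time-independent weights under which each signal is controlled by nearby signals and inputs. The argument is a capped version of the Kiefer–Wolfowitz equivalence theorem [17]. A *trajectory* is a solution of the first two equations in (1), with arbitrary $x_0$ and $w$.

**Lemma 10** *One can compute in polynomial time dyadic weights $z\in(0,1]^m$ with $\sum_iz_i\le\kappa$ and the following property. For each $i$ with $z_i<1$, there is a time $\tau_i\in\{1,\dots,n\}$ such that every trajectory satisfies*
$$u_{\tau_i,i}^2\le\lambda\sum_{t=1}^n\Big(\|w_t\|^2+\sum_jz_ju_{t,j}^2\Big).\tag{6}$$

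**PROOF.** The sequences $(w_t,u_{t,1},\dots,u_{t,m})_{t=1}^n$ arising from trajectories form a vector space $\mathcal V$. They are determined by $x_0$ and $w$, so $\dim\mathcal V\le(r+1)n$.

In a basis of $\mathcal V$, let $Q_0$ represent $\sum_t\|w_t\|^2$ and let $Q_i$ represent $\sum_tu_{t,i}^2$. For positive $z$, the matrix $Q(z)=Q_0+\sum_iz_iQ_i$ is positive definite. Put $g_i=\operatorname{tr}(Q(z)^{-1}Q_i)$. Then
$$\sum_iz_ig_i\le(r+1)n.\tag{7}$$

Let $\alpha=\eta/5$ and $a=n\lambda/(1+\alpha)$. Let $\mu$ be the largest power of two not exceeding $\min\{1/2,\eta/(2\lambda m)\}$, and let $h$ be the largest power of two not exceeding $\alpha\mu/4$. Start from $z=(1,\dots,1)$ and apply the following moves while possible:

- if $z_i<1$ and $g_i>(1+\alpha)a$, increase $z_i$ by $h$;
- if $z_i>\mu$ and $g_i<(1-\alpha)a$, decrease $z_i$ by $h$.

Consider $\varphi(z)=\log\det Q(z)-a\sum_iz_i$, whose partial derivatives are $g_i-a$. During a move, $Q(z)$ stays between $1-\alpha/4$ and $1+\alpha/4$ times its starting value. Each move therefore increases $\varphi$ by at least $\alpha ah/2$. On $[\mu,1]^m$ the function $\varphi$ varies by at most $(r+1)n\log(1/\mu)+am$, so there are polynomially many moves.

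At termination, (7) gives
$$\sum_iz_i\le m\mu+\frac{(1+\alpha)(r+1)}{(1-\alpha)\lambda}\le\kappa.$$
If $z_i<1$, then $g_i\le n\lambda$. Since $g_i$ is the sum of the leverages of $u_{1,i},\dots,u_{n,i}$, one of these leverages is at most $\lambda$. This is (6). □

### 5.2 The Backbone

Inequality (6) can be shifted in time. Near time zero, however, it involves readings from before the horizon begins. We replace these by a side observation, and show that the information it adds is essentially no more than the backbone earns by itself.

**Lemma 11** *Suppose that*
$$k\ge\bar k:=(1+8\eta)(1+1/\lambda)(r+1)+C_{\eta,\lambda}.$$
*In deterministic polynomial time, one can find a schedule $R$ with $|R_t|\le\bar k$ for all $t$, and a matrix $0\prec P\preceq\Sigma_0$, such that the side observation $\zeta$ from $\Sigma_0$ to $P$ satisfies*
$$\operatorname{Var}(u_e|x_T,\zeta,y_R)\le\rho\quad\text{for all }e\notin R,\tag{8}$$
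$$\mathcal I(\zeta;x_0|x_T,y_R)\le F(R)+\xi\,\mathrm{OPT}.\tag{9}$$

**PROOF.** *Step 1: a long experiment.* For an integer $L$ chosen below, run (1) over the times $1-n,\dots,LT+n$, starting from $x_{-n}\sim N(0,\Sigma_0)$. Give the pair $e=(t,i)$ weight $z_e=z_i$ if $1\le t\le LT$, and weight one otherwise. The quadratic form
$$J_z=x_{-n}^\top\Sigma_0^{-1}x_{-n}+\sum_t\|w_t\|^2+\sum_ez_eu_e^2$$
is positive definite in $(x_{-n},w)$. By time invariance and (6), we have $u_e^2\le\lambda J_z$ whenever $z_e<1$.

Apply Lemma 2 with one class for each time $1,\dots,LT$. It selects at most $\bar k$ sensors at each of these times. The *long experiment* reads these sensors, together with all sensors during the first and last $n$ steps. Given all its readings, each unread signal has variance at most $\lambda/\eta=\rho/2$.

Cut the times $1,\dots,LT$ into $L$ windows of length $T$. Shifting each window to start at time one gives feasible schedules $R^0,\dots,R^{L-1}$. Let $\Gamma_j$ be the filter covariance at time $jT$ of the long experiment, so that $\Gamma_{j+1}=\Omega_{R^j}(\Gamma_j)$. Given the state at the end of a window, later readings are independent of everything up to that time. Hence
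$$\operatorname{Var}_{\Gamma_j}(u_e|x_T,y_{R^j})\le\rho/2\quad\text{for all }e\notin R^j,\tag{10}$$
where the subscript indicates the initial covariance.

*Step 2: two covariance sequences.* Define the monotone maps
$$\mathcal T_j(P)=\big(\Omega_{R^j}(P)^{-1}+\Sigma_0^{-1}-\bar\Sigma^{-1}\big)^{-1}.$$
The first inequality in (2) gives $\mathcal T_j(P)\preceq\Omega_{R^j}(P)$. The second shows that $P\preceq\Sigma_0$ implies $\mathcal T_j(P)\preceq\Sigma_0$. Let
$$P_0=\Sigma_0,\quad P_0'=(\Sigma_0^{-1}+\Gamma_0^{-1})^{-1},\quad P_{j+1}=\mathcal T_j(P_j),\quad P_{j+1}'=\mathcal T_j(P_j').$$
By induction, $P_j'\preceq P_j\preceq\Sigma_0$ and $P_j'\preceq\Gamma_j$. In particular, (10) holds with $P_j'$ in place of $\Gamma_j$.

*Step 3: most windows satisfy (8).* Call $j$ *good* if $(R^j,P_j)$ satisfies (8), and *bad* otherwise. Let $\ell_j=\ell(P_j,P_j')\ge0$, and let $\zeta'$ be the side observation from $P_j$ to $P_j'$. Lemma 1(a) gives $\ell_{j+1}\le\ell(\Omega_{R^j}(P_j),\Omega_{R^j}(P_j'))$. By Lemma 5,
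$$0\le\mathcal I(\zeta';x_0|x_T,y_{R^j})\le\ell_j-\ell_{j+1}.$$
If $j$ is bad, then $\zeta'$ reduces the conditional variance of some $u_e$ from more than $\rho$ to at most $\rho/2$. By (4), this forces $\ell_j-\ell_{j+1}\ge\log2$.

There are therefore at most $N_0=\lceil\ell_0/\log2\rceil$ bad windows. The number $\ell_0=\log\det(I+\Sigma_0\Gamma_0^{-1})$ is positive, independent of $L$, and polynomially bounded in the input length. Take $L=\lceil(1+1/\xi)N_0\rceil$, so that at least $N_0/\xi$ windows are good.

*Step 4: some good window satisfies (9).* Let $\zeta_j$ be the side observation from $\Sigma_0$ to $P_j$, and set
$$D_j=\mathcal I(\zeta_j;x_0|x_T,y_{R^j}),\qquad\phi_j=\ell(\Sigma_0,P_j).$$
With $Z=\Omega_{R^j}(P_j)^{-1}-\bar\Sigma^{-1}\succeq0$, we have
$$\ell\big(\bar\Sigma,\Omega_{R^j}(P_j)\big)=\log\det(I+\bar\Sigma Z)\ge\log\det(I+\Sigma_0Z)=\phi_{j+1}.$$
Lemma 5 now gives
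$$D_j\le\phi_j+F(R^j)-\ell\big(\bar\Sigma,\Omega_{R^j}(P_j)\big)\le F(R^j)+\phi_j-\phi_{j+1}.$$
Since $\phi_0=0$ and $\phi_L\ge0$, it follows that $\sum_j(D_j-F(R^j))\le0$. Every term of this sum is at least $-\mathrm{OPT}$, because $R^j$ is feasible. The sum over good windows is thus at most $N_0\,\mathrm{OPT}$.

The good window minimizing $D_j-F(R^j)$ therefore satisfies (9). Finding it requires only computing and comparing rational conditional variances and determinants. □

### 5.3 Greedy Approximation

Fix $R$ and $\zeta$ from Lemma 11. For $S\supseteq R$, define the surrogate objective
$$G(S)=\mathcal I(x_T,\zeta;y_S|y_R).$$
The vector $\zeta$ is never measured. It enters only through the covariance calculations that evaluate $G$. By the chain rule, (4) and (9),
$$F(X|S)\le G(X|S),\tag{11}$$
$$G(S)=F(S)-F(R)+\mathcal I(\zeta;y_S|x_T,y_R)\le F(S)+\xi\,\mathrm{OPT}.\tag{12}$$

**Lemma 12** *Let $S\supseteq R$, and let $X$ be the disjoint union of sets $X_1,\dots,X_p$, each with at most $j$ elements. Then*
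$$G(X|S)\le(1+j\rho)\sum_lG(X_l|S).$$

**PROOF.** We may assume that $X\cap S=\emptyset$. Let $Q=\operatorname{Cov}(u_X|x_T,\zeta,y_S)$ and $M=\operatorname{Cov}(u_X|y_S)-Q\succeq0$, with diagonal blocks $Q_l$ and $M_l$. By Lemma 1(a,b),
$$G(X|S)=\ell(I+Q+M,I+Q)\le\sum_l\log\det(I+M_l).$$
By (8), $\operatorname{tr}Q_l\le j\rho$, so $Q_l\preceq j\rho I$. Lemma 1(a,c) then gives
$$G(X_l|S)\ge\log\det\Big(I+\frac{M_l}{1+j\rho}\Big)\ge\frac{\log\det(I+M_l)}{1+j\rho}.\qquad\square$$

Let $O$ be an optimal schedule. For a set $U$ of times, write $O_U=\bigcup_{t\in U}O_t$. The next lemma bounds the loss caused by time steps whose budget is exhausted.

**Lemma 13** *If each time is omitted from $U$ independently with probability $p$, then*
$$\mathbb EF(R\cup O_U)\ge\big(1-p^{1/(1+k\rho)}-\xi\big)\mathrm{OPT}.$$

**PROOF.** Let $g(p)=G(R\cup O)-\mathbb EG(R\cup O_U)$. This is a polynomial in $p$, with
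$$g'(p)=\sum_t\mathbb E\,G(O_t|R\cup O_{U\setminus\{t\}}).$$
Applying Lemma 12 to the omitted sets $O_t$ and taking expectations gives $g(p)\le(1+k\rho)\,p\,g'(p)$. Thus $g(p)\,p^{-1/(1+k\rho)}$ is nondecreasing on $(0,1]$, and
$$g(p)\le p^{1/(1+k\rho)}G(R\cup O).$$
By (11), $\mathbb EF(R\cup O_U)\ge F(R\cup O)-g(p)$. Now apply (12) and $F(R\cup O)\ge\mathrm{OPT}$. □

Let $k'=k-\max_t|R_t|$ be the spare budget. Fix $\omega\in(0,1/2]$ and put $\tau=(1-\omega)k'$. The remaining sensors are chosen by the following procedure, which is in the spirit of the continuous and residual random greedy algorithms [2,4].

1. Start with $S=R$. Give each time step an independent Poisson clock of rate one, and run the clocks for duration $\tau$.
2. At each of the first $k'$ rings of clock $t$, add a pair $e=(t,i)$ that maximizes $G(\{e\}|S)$.

The output is always feasible. The clocks can be simulated by drawing a Poisson number of independent uniform time indices.

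**PROOF of Theorem 9.** Let $S(s)$ be the schedule at clock time $s\le\tau$, and let $U(s)$ be the set of time steps whose clock has rung fewer than $k'$ times. Time steps are omitted from $U(s)$ independently. By the Chernoff bound, each is omitted with probability at most $\exp(-\omega^2k'/2)$. Define
$$\chi=\exp\Big(-\frac{\omega^2k'}{2(1+k\rho)}\Big),\qquad b=\frac{(1-\omega)k'}{k(1+\rho)}\le1,\qquad f=\mathbb EF(S(\tau)).$$

Using $|O_t|\le k$, then Lemma 12 with $j=1$, then (11) and monotonicity, and finally Lemma 13, we obtain
$$
\begin{aligned}
\frac d{ds}\mathbb EG(S(s))&=\mathbb E\sum_{t\in U(s)}\max_iG(\{(t,i)\}|S(s))\\
&\ge\frac1k\,\mathbb E\sum_{e\in O_{U(s)}}G(\{e\}|S(s))\\
&\ge\frac{\mathbb E\,G(O_{U(s)}|S(s))}{k(1+\rho)}\\
&\ge\frac{\mathbb EF(R\cup O_{U(s)})-f}{k(1+\rho)}\\
&\ge\frac{(1-\chi-\xi)\mathrm{OPT}-f}{k(1+\rho)}.
\end{aligned}
$$
Integrating over $[0,\tau]$ and applying (12) gives $f+\xi\,\mathrm{OPT}\ge b\big((1-\chi-\xi)\mathrm{OPT}-f\big)$. Hence
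$$f\ge\Big(\frac{b(1-\chi)}{1+b}-\xi\Big)\mathrm{OPT}.\tag{13}$$
It remains to choose the parameters. We may assume that $\delta$ and $\epsilon$ are rational.

*Part (a).* Take $\eta=\delta/20$, $\lambda=1/\eta$ and $\omega=1/2$. Then $\rho=800/\delta^2$ and
$$\bar k\le(1+\delta/2)r+C_{\eta,\lambda}+2.$$
Set $k_0=2(C_{\eta,\lambda}+2)$. If $k\ge(1+\delta)r+k_0$, then $\bar k\le k(1+\delta/2)/(1+\delta)$, so $k'\ge\delta k/4$. Consequently
$$b\ge\frac\delta{16\rho},\qquad\chi\le\exp\Big(-\frac\delta{64\rho}\Big).$$
Both $b$ and $1-\chi$ are $\Omega(\delta^3)$. Taking $\xi$ to be a small enough multiple of $\delta^6$ in (13) proves (a).

*Part (b).* Assume $\epsilon\le1/2$. Take $\eta=1/10$ and $\omega=\xi=\epsilon/3$. Choose $\lambda$ so small that $\rho\le\omega$ and $\exp(-\omega^2/(8\rho))\le\omega$. For large enough $K$, the condition $k\ge K(r+1)$ implies $\bar k\le\omega k$ and $k\rho\ge1$. Then $b\ge(1-\omega)^3$ and $\chi\le\omega$. The factor in (13) is at least
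$$\tfrac12(1-\omega)^4-\omega\ge\tfrac12-\epsilon.\qquad\square$$

**Remark 14 (Additional weak sources)** Exact low rank is not essential. Suppose there are arbitrarily many further noise inputs, which together contribute variance at most $s$ to each $u_{t,i}$ with $t\le n$. The sequences they generate from $x_0=0$ form a subspace of $\mathcal V$ of codimension at most $(r+1)n$, on which every signal has leverage at most $s$. Extending a $Q(z)$-orthonormal basis of this subspace to $\mathcal V$ replaces (7) by
$$\sum_iz_ig_i\le(r+1)n+sn\sum_iz_i.$$
For small $s/\lambda$, this multiplies $\kappa$ by $1+O(s/\lambda)$. Since $r$ enters the guarantees only through (7), Theorem 9 holds with adjusted constants when $s$ is below a threshold depending only on $\delta$ or $\epsilon$.

## 6 Future Directions and Conclusions

### 6.1 The Remaining Gaps

Theorems 7 and 9 identify the critical ratio $k/r=1$, but they leave an additive gap. Taking $\delta$ of order $\sqrt{(\log r)/r}$ shows that, for $r\ge2$, a budget of $r+O(\sqrt{r\log r})$ gives a guarantee depending only on $r$. We do not know whether $k=r+1$ suffices. The hardness proof uses growing $k$, so it does not settle fixed pairs such as $k=r=1$.

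When $r=0$, the objective is submodular over the partition matroid and a factor $1-1/e$ is achievable [2]. We do not know whether this factor can be approached as $k/r\to\infty$ with $r\ge1$. The dependence on $\delta$ and the running time have not been optimized.

### 6.2 Conclusions

For the terminal log-determinant objective (3), a constant-factor guarantee survives process noise of any strength, provided the budget exceeds the number of noise sources by a fixed fraction and an additive constant. When the budget equals the number of sources, no constant factor is possible in general unless RP = NP. Two ingredients of the positive result cannot be dropped: the system must be time invariant, and the greedy algorithms of [14] must be modified.

## A Proof of the Selection Lemma

We first prove a rounding lemma. It follows the plan of Ezeunala and Jiang [9]: attach a concave weight to each fractional coordinate, and find a direction of negative curvature whenever the gradient is small. Releasing a class once it has few fractional coordinates is the idea of Beck and Fiala [1].

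The cost used here is a perturbation of $\theta_e+\theta_e(1-\theta_e)q_e$, the inclusion probability under determinant-weighted sampling of the kind used in [19]. This choice gives the sharp leading constant.

Let $J(\theta)=J_0+\sum_{e\in E}\theta_ea_ea_e^\top$ be a $d\times d$ matrix with rational data, where $J_0$ is symmetric but may be indefinite. Fix a rational $\gamma\in(0,1/2]$. When $J(\theta)\succ0$, define
$$\beta(x)=\frac{(x(1-x))^{1-\gamma}}{1-\gamma},\qquad q_e=a_e^\top J(\theta)^{-1}a_e,\qquad\operatorname{cost}_t(\theta)=\sum_{e\in E_t}\big(\theta_e+\beta(\theta_e)q_e\big).$$

**Lemma 15** *Suppose that a rational point $\theta^0\in(0,1)^E$ satisfies $J(\theta^0)\succ0$, $q_e\le N$ for all $e$, and $\operatorname{cost}_t(\theta^0)\le K_t\le N$ for all $t$. In deterministic time polynomial in $N$ and the input length, one can find $R\subseteq E$ such that*
$$J(\mathbf 1_R)\succ0,\qquad|R\cap E_t|\le K_t+1+2/\gamma\quad\text{for all }t.$$

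**PROOF.** Discard zero vectors and empty classes. Change coordinates so that $J(\theta^0)=I$, which gives $\|a_e\|^2\le N$. Call a coordinate *live* if it lies in $(0,1)$. All classes are initially *open*. We use the potentials
$$\Phi(\theta)=\operatorname{tr}J(\theta)^{-1}+\sum_{t\text{ open}}\frac1{K_t+1-\operatorname{cost}_t(\theta)},\qquad\Psi(\theta)=\Phi(\theta)+\epsilon_0\sum_e\theta_e(1-\theta_e),$$
where $\epsilon_0=\gamma/(4(N+1)^2)$. We always remain in the region where $J(\theta)\succ0$ and all denominators are positive.

Whenever an open class has fewer than $2/\gamma$ live coordinates, set them to one and *close* the class. This can only increase $J$, so it raises neither the costs of other classes nor $\Psi$. Just before closing, the number of ones in the class is at most $\operatorname{cost}_t<K_t+1$. It therefore suffices to close every class.

*Step 1: a descent direction.* Suppose there is an open class, and every open class has at least $2/\gamma$ live coordinates. All derivatives below are taken in the live coordinates. We claim that either $|\partial_e\Psi|>\epsilon_0$ for some $e$, or the Hessian of $\Psi$ has an eigenvalue at most $-2\epsilon_0$.

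Assume the first alternative fails, so that $|\partial_e\Phi|\le2\epsilon_0$ for all live $e$. Freeze the numbers
$$\nu_t=(K_t+1-\operatorname{cost}_t)^{-2}\ge(N+1)^{-2},$$
and write $\nu_e=\nu_t$ for $e\in E_t$. Let $H$ be the Hessian of
$$\mathcal L=\operatorname{tr}J^{-1}+\sum_{t\text{ open}}\nu_t\operatorname{cost}_t.$$
At the current point, $\Phi$ and $\mathcal L$ have the same gradient. Their second derivatives agree on the subspace $\mathcal H$ of directions orthogonal to $\nabla\operatorname{cost}_t$ for every open $t$.

For a direction $h$, put $\Delta=J^{-1/2}(\sum_fh_fa_fa_f^\top)J^{-1/2}$ and $p_e=J^{-1/2}a_e$, so that $\|p_e\|^2=q_e$. The second derivative of $\beta(\theta_e)q_e$ along $h$ is
$$\beta''q_eh_e^2-2\beta'h_e\,p_e^\top\Delta p_e+2\beta\|\Delta p_e\|^2\ \ge\ -\Big(\frac{\beta'^2}{2\beta}-\beta''\Big)q_eh_e^2,$$
where the inequality follows by completing the square. Since $\operatorname{tr}J^{-1}$ is convex,
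$$H+D\succeq0,\quad\text{where }D\text{ is diagonal and }D_{ee}=\nu_eq_e\Big(\frac{\beta'^2}{2\beta}-\beta''\Big).\tag{A.1}$$

Next we compute the diagonal of $H$. Let
$$g_e=a_e^\top J^{-1}\Big(I+\sum_{f\text{ live}}\nu_f\beta(\theta_f)a_fa_f^\top\Big)J^{-1}a_e.$$
The Sherman–Morrison formula gives $\partial_e\Phi=-g_e+\nu_e(1+\beta'q_e)$ and
$$H_{ee}=2q_eg_e-2\nu_e\beta'q_e^2+\nu_e\beta''q_e=\nu_eq_e(2+\beta'')-2q_e\,\partial_e\Phi.\tag{A.2}$$

Write $s=\theta_e(1-\theta_e)$, $X=s^{-1-\gamma}(1-2\theta_e)^2$ and $Y=s^{-\gamma}\ge4^\gamma$. Direct differentiation gives
$$-\beta''=\gamma X+2Y,\qquad\frac{\beta'^2}{2\beta}-\beta''=\frac{1+\gamma}2X+2Y.$$
In particular, $D_{ee}\ge2\nu_eq_e>0$. Since $1-4^{-\gamma}\ge\gamma$ on $[0,1/2]$, we also have $-(2+\beta'')\ge\gamma(X+2Y)$. Substituting in (A.2),
$$H_{ee}\le-\gamma D_{ee}+4\epsilon_0q_e\le-\frac\gamma2D_{ee}.\tag{A.3}$$

Let $n'$ be the number of live coordinates. By (A.1) and (A.3), the matrix $D^{-1/2}(H+D)D^{-1/2}$ is positive semidefinite and has trace at most $(1-\gamma/2)n'$. There are at most $\gamma n'/2$ open classes, so $D^{1/2}\mathcal H$ has dimension at least $(1-\gamma/2)n'$. Some unit vector in this subspace therefore has Rayleigh quotient at most one.

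Equivalently, some nonzero $h\in\mathcal H$ satisfies $h^\top Hh\le0$. The second derivative of $\Psi$ along $h$ is then at most $-2\epsilon_0\|h\|^2$, which proves the claim.

*Step 2: the algorithm.* Initially $\Psi\le d+2|E|$, and we maintain $\Psi\le\Psi_{\max}:=d+2|E|+1$. On this sublevel set, $\|J^{-1}\|\le\Psi_{\max}$ and every denominator is at least $1/\Psi_{\max}$. In what follows, "polynomial" refers to $d$, $|E|$ and $N$.

If a live coordinate is within $\sigma$ of an endpoint, move it to that endpoint. To bound the effect, first replace its factor $\beta(\theta_e)$ by zero, which lowers $\Psi$. The remaining dependence on $\theta_e$ has a polynomially bounded derivative on an interval of inverse-polynomial length, and these bounds do not involve $\sigma$. So for a suitable inverse-polynomial $\sigma$, the move stays in the domain and raises $\Psi$ by at most $1/|E|$. There are at most $|E|$ such moves.

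When no endpoint move or closing is available, all live coordinates lie in $[\sigma,1-\sigma]$. There is then a polynomial $\Lambda$ such that $\Psi$ is defined on the ball of radius $1/\Lambda$ around $\theta$, and its second and third derivatives in unit directions are bounded by $\Lambda$ there.

By Step 1, a step of length $\epsilon_0/\Lambda$ along a coordinate, or along an approximate least eigenvector of the Hessian, lowers $\Psi$ by at least $\epsilon_0^3/(3\Lambda^2)$ for one of its two signs. Since $\Psi\ge0$, there are polynomially many steps. The decrease is inverse polynomial, so it suffices to evaluate all quantities and store $\theta$ to inverse-polynomial accuracy. □

**PROOF of Lemma 2.** We first remove very small weights, one binary digit at a time, and then round the remaining weights together.

Let $\epsilon_s=2^{-\lfloor s/2\rfloor}$. Choose a positive integer $s_0=O(\log((1+\lambda)/\eta))$ such that
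$$\sum_{s>s_0}\epsilon_s\le\eta,\qquad26\lambda\sum_{s>s_0}2^{-s/2}\le\eta.\tag{A.4}$$

Suppose the current weights $z'$ are multiples of $2^{-s}$ for some $s>s_0$, that $J_{z'}\succeq J_z/2$, and that each class has weight at most $2\kappa$. Class $t$ contains $n_t\le2^{s+1}\kappa$ odd multiples of $2^{-s}$. We change each of these weights to $z_e'+2^{1-s}(\theta_e-1/2)$, with $\theta_e\in\{0,1\}$. To choose $\theta$, apply Lemma 15 with $\gamma=1/2$ and $\theta_e^0=1/2$ to
$$J(\theta)=\epsilon_sJ_{z'}+\sum_{e\text{ odd}}(\theta_e-\tfrac12)\,2^{1-s}a_ea_e^\top.$$
Here $\beta(1/2)=1$, and initially $q_e\le\bar q:=4\lambda2^{-s}/\epsilon_s$. So we may take $K_t=n_t(1/2+\bar q)$.

The new weights are multiples of $2^{1-s}$ in $[0,1]$, and their matrix dominates $(1-\epsilon_s)J_{z'}$. Since $\lambda\kappa\ge1$, the weight of each class grows by at most
$$2^{1-s}(n_t\bar q+5)\le26\lambda\kappa\,2^{-s/2}.$$
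By (A.4), the assumptions on $z'$ persist as $s$ decreases to $s_0$. We reach weights $\theta^0$ that are multiples of $2^{-s_0}$, with $J_{\theta^0}\succeq(1-\eta)J_z$ and with class weights at most $(1+\eta)\kappa$. Weights equal to one are never changed.

Finally, take $\gamma=\eta/(4(s_0+1))$, so that $\beta(\theta_e^0)\le(1+\eta)\theta_e^0$. Apply Lemma 15 to the fractional coordinates of
$$J(\theta)=J_\theta-\eta J_z.$$
Initially $J(\theta^0)\succeq(1-2\eta)J_z$, so $q_e\le\lambda/(1-2\eta)$. Let $R$ consist of the selected coordinates and those already equal to one. Its matrix dominates $\eta J_z$, and
$$|R\cap E_t|\le(1+\eta)\kappa\Big(1+\frac{(1+\eta)\lambda}{1-2\eta}\Big)+1+\frac2\gamma\le(1+6\eta)(1+\lambda)\kappa+1+\frac2\gamma.$$
This proves the lemma with $C_{\eta,\lambda}=1+2/\gamma$. □
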